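# AN ARITHMETIC THRESHOLD FOR THE SMOOTHING DICHOTOMY WHEN THE ERRORS ARE BOUNDED FUNCTIONS OF A LONG-MEMORY MOVING AVERAGE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Csörgő and Mielniczuk (2000) obtained their smoothing dichotomy for the Nadaraya–Watson estimator assuming that the error function becomes smooth when averaged over finitely many innovations. For bounded error functions we determine, apart from an oscillating boundary case, when this assumption can be dropped. Let the moving-average coefficients satisfy $a_{j+1}/a_j=1+O(j^{-\rho})$. For $\rho\ge1/2$, under moment conditions and regularity in the explanatory variable, the dichotomy holds for bounded Borel error functions and arbitrary innovation laws. For $\rho<1/2$ the answer depends on how closely the characteristic function of the innovations returns to modulus one. On one side of an explicit threshold the dichotomy persists. On the other side there are coefficients, and bounded continuous error functions of every power rank, for which no estimator attains a prescribed rate locally uniformly, however slow that rate is. The critical value of $\rho$ is $1/2$ for lattice innovations and $1/k$ for almost every law with $k$ atoms.

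*Key words and phrases:* Cramér's condition, Diophantine approximation, discrete innovations, kernel estimators, long memory, lower bounds, smoothing dichotomy.

## 1. Introduction

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common density $f$, and suppose that we observe them along with

$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i),\qquad Z_i=\sum_{j=1}^\infty a_j\varepsilon_{i-j}.\tag{1.1}$$

The $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with mean 0 and variance 1, and are independent of the design. The coefficients $a_j=L_0(j)j^{-\beta}$ are nonzero, where $1/2<\beta<1$ and $L_0$ is slowly varying and eventually positive. We put $\alpha=2\beta-1$ and $Z=Z_0$. The Borel function $G$ satisfies $E(G(Z,\mathbf x))=0$.

Extending their work on Gaussian sequences (Csörgő and Mielniczuk (1999)), Csörgő and Mielniczuk (2000) found two regimes for the kernel estimator of $g$. Large bandwidths give a completely dependent Hermite limit, whose order is the power rank of $G$. Small bandwidths give Gaussian white noise. Their conditions $\mathbb C_0$ and $\mathbb C_0^*$, which come from Ho and Hsing (1997), require $z\mapsto E(G(z+\sum_{j\le\tau}a_j\varepsilon_j,\mathbf x))$ to have several continuous derivatives for some finite $\tau$. If $\varepsilon$ takes finitely many values, this excludes even the indicator of a half-line.

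The limit theorems known to us for nonsmooth functions of these moving averages all obtain smoothness from the innovations. Ho and Hsing (1996) and Wu (2003) assume a smooth density for $\varepsilon$ or for a finite weighted sum of innovations. Giraitis, Koul and Surgailis (1996) assume polynomial decay of $\varphi(t)=E(e^{\mathrm it\varepsilon})$, and so do Scheffel, Oesting and Stupfler (2025) in the finite-variance case. Arbitrary innovation laws with enough moments are allowed when the function is a polynomial, as in Avram and Taqqu (1987).

One might expect such assumptions to be unnecessary, since $Z$ always has an infinitely differentiable density. We show that this depends on a balance between the regularity of the coefficients and the arithmetic of the innovations. Put

$$\psi(t)=1-|\varphi(t)|^2,\qquad \Psi(T)=\min_{T/2\le t\le T}\psi(t),\qquad 
\Lambda_\rho(T)=\begin{cases}\log T,&\rho=0,\\ T^{2\rho/(1-2\rho)},&0<\rho<1/2,\end{cases}$$

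and consider coefficients with $a_{j+1}/a_j=1+O(j^{-\rho})$. For $\rho=0$ this is no restriction.

If $\rho\ge1/2$, or if $\Lambda_\rho(T)\Psi(T)$ stays away from zero as $T\to\infty$, Theorem 1 gives the dichotomy for bounded $G$ with no smoothness in $z$. Only moment conditions and regularity in $\mathbf x$ remain. If instead $\Lambda_\rho(T)\Psi(T)\to0$, Theorem 2 produces coefficients and a bounded continuous $G$ for which $g$ cannot be distinguished from $g+\delta_n$, where $\delta_n\to0$ as slowly as we please. This holds even when the law of the errors is known. It contrasts with the polynomial minimax rates under Gaussian long-memory errors in Yang (2001) and Kulik and Raimondo (2009).

For example, before standardization let $\varepsilon$ be uniform on three points. The smoothness assumption can be dropped exactly for $\rho\ge1/2$ if the points are $0,1,2$, and exactly for $\rho\ge1/3$ if they are $0,1,\sqrt2$.

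Several ingredients have precedents. Polynomial weakenings of Cramér's condition, and their connection with Diophantine approximation, are used for Edgeworth expansions by Angst and Poly (2017) and Bobkov (2018). That arithmetic resonance can prevent the characteristic function of an infinite convolution from decaying goes back to Erdős (1939). Adding up almost invariant functions is the classical way to slow down an ergodic average; see Krengel (1978). Here those functions must depend on the single coordinate $Z_i$, and Theorem 1 shows that this is not always possible.

Section 2 contains the conditions and four lemmas, Section 3 the results, and Section 4 the proofs.

## 2. Preliminaries

Let $K$ be a bounded Borel function supported on $[-1,1]^d$, with $\int K=1$ and vanishing first moments. For bandwidths $b_n\to0$ with $nb_n^d\to\infty$, put $K_n(\mathbf x)=b_n^{-d}K(\mathbf x/b_n)$ and

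$$\widehat f_n(\mathbf x)=\frac1n\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i),\qquad 
\widehat g_n(\mathbf x)=\frac1{n\widehat f_n(\mathbf x)}\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i)Y_i .$$

Set $Y_{n,0}=n$ and

$$Y_{n,r}=\sum_{i=1}^n\ \sum_{1\le j_1<\dots<j_r}\ \prod_{s=1}^ra_{j_s}\varepsilon_{i-j_s},\qquad a_{n,r}=\frac n{[E(Y_{n,r}^2)]^{1/2}} .$$

If $m\alpha<1$ and $E(\varepsilon^{2m})<\infty$, then

$$a_{n,m}=n^{m\alpha/2+o(1)}\quad\text{and}\quad \frac{a_{n,m}}nY_{n,m}\xrightarrow{\mathcal D}Y_m^*,\tag{2.1}$$

where $Y_m^*$ is the standardized Hermite variable of order $m$. See Avram and Taqqu (1987) and (2.2) of Csörgő and Mielniczuk (2000).

For $0\le\rho\le1/2$ we use the following conditions.

$\mathbb A(\rho)$: $a_{j+1}/a_j=1+O(j^{-\rho})$;

$\mathbb B(\rho)$: either $\rho=1/2$, or $\rho<1/2$ and $\liminf_{T\to\infty}\Lambda_\rho(T)\Psi(T)>0$;

$\mathbb B^*(\rho)$: $\rho<1/2$ and $\lim_{T\to\infty}\Lambda_\rho(T)\Psi(T)=0$.

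If $\varepsilon'$ is an independent copy of $\varepsilon$, then $\psi(t)=\operatorname{Var}(e^{\mathrm it\varepsilon})=\frac12E|e^{\mathrm it(\varepsilon-\varepsilon')}-1|^2$. Hence $\sqrt\psi$ is even and subadditive, and $\psi(t)\le t^2$. We fix $t_0>0$ such that $\psi(t)\ge t^2/2$ for $|t|\le t_0$.

With $a_j=0$ for $j\le0$, define

$$Q_l(u,v)=\sum_{j\in\mathbb Z}\psi(ua_j+va_{j+l})=Q_{-l}(v,u),\qquad l\in\mathbb Z .$$

This quantity controls the characteristic function of $(Z_0,Z_l)$. The first lemma needs only the assumptions of the model.

**Lemma 1.** (a) *For some constant $C$ and all $l$ and $u$, we have $Q_0(u,0)\ge|u|-C$ and $\int e^{-Q_l(u,v)/6}dv\le C$.*

(b) *If $U\in\{1,Z_0\}$ and $U'\in\{1,Z_l\}$, then $|E(UU'e^{\mathrm i(uZ_0+vZ_l)})|\le Ce^{-Q_l(u,v)/3}$.*

(c) *The variable $Z$ has an infinitely differentiable density $f_Z$, and $(1+z^2)f_Z(z)$ is bounded. For each $r\ge0$ the Fourier transform of $(1+\mathrm iz)f_Z^{(r)}(z)$ is $O(e^{-|u|/4})$, and $f_Z^{(r)}$ is integrable.*

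For every bounded Borel function $h$ we may therefore define

$$\mu_r(h)=\frac{d^r}{dz^r}E(h(z+Z))\Big|_{z=0}=(-1)^r\int h(z)f_Z^{(r)}(z)\,dz .$$

The power rank of $h$ is the least $r\ge1$ with $\mu_r(h)\ne0$. We write $\mu_r(\mathbf x)=\mu_r(G(\cdot,\mathbf x))$ and collect the local assumptions in one condition.

$\mathbb D(\mathbf x,m)$: $f(\mathbf x)>0$, and $G(z,\cdot)$ is continuous at $\mathbf x$ for Lebesgue-almost every $z$. In some neighborhood $U$ of $\mathbf x$, the density $f$ is continuously differentiable, the functions $g,\mu_1,\dots,\mu_{m-1}$ are twice continuously differentiable, and $G$ is bounded on $\mathbb R\times U$.

The next lemma is the main step toward Theorem 1. It says that a high frequency can remain correlated with other frequencies at only a few lags.

**Lemma 2.** *Suppose that $\mathbb A(\rho)$ and $\mathbb B(\rho)$ hold. There is a constant $D\ge2$ such that, for all large $M$ and all $|u|\ge M^D$,*

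$$\#\{l\in\mathbb Z:\ Q_l(u,v)\le M\text{ for some }v\}\le M^D .$$

From it we obtain an expansion of Ho and Hsing's type, uniformly over bounded Borel functions.

**Lemma 3.** *Suppose that $\mathbb A(\rho)$ and $\mathbb B(\rho)$ hold and $E(\varepsilon^4)<\infty$. For every $p\in\mathbb N$ and $\delta>0$ there is a constant $C$ such that, for all $n$ and all bounded Borel $h$,*

$$E\Big|\sum_{i=1}^nh(Z_i)-\sum_{r=0}^p\mu_r(h)Y_{n,r}\Big|^2\le C\|h\|_\infty^2\,n^\delta\max\big(n,n^{2-(p+1)\alpha}\big).\tag{2.2}$$

In the opposite direction, let $\mathcal E$ be the open unit ball of the space of real null sequences with the supremum norm. For $e\in\mathcal E$, the coefficients

$$a_j=j^{-\beta}(1+e_jj^{-\rho})\tag{2.3}$$

satisfy $\mathbb A(\rho)$ and the assumptions of the model.

**Lemma 4.** *If $\mathbb B^*(\rho)$ holds, then $\liminf_{v\to\infty}Q_1(v,-v)=0$ for all $e$ in a dense $G_\delta$ subset $\mathcal E^*$ of $\mathcal E$.*

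## 3. Results

Let $\mathcal X\subset\mathbb R^d$ be finite, and let $m\in\mathbb N$ be the smallest power rank of the functions $G(\cdot,\mathbf x)$, $\mathbf x\in\mathcal X$. Put $\sigma^2(\mathbf x)=E(G^2(Z,\mathbf x))\int K^2/f(\mathbf x)$.

If $m\alpha<1$, set $A_n=\min(a_{n,m},\sqrt{nb_n^d})$ and suppose that

$$A_n/a_{n,m}\to\lambda_1,\qquad A_n/\sqrt{nb_n^d}\to\lambda_2 .$$

If $m\alpha\ge1$, set $A_n=\sqrt{nb_n^d}$, $\lambda_1=0$ and $\lambda_2=1$.

**Theorem 1.** *Suppose that $\mathbb A(\rho)$ and $\mathbb B(\rho)$ hold for some $\rho\in[0,1/2]$, that $E(\varepsilon^{\max(4,2m)})<\infty$, and that $\mathbb D(\mathbf x,m)$ holds for each $\mathbf x\in\mathcal X$. If $A_nb_n^2\to0$, then*

$$A_n\big(\widehat g_n(\mathbf x)-g(\mathbf x)\big)_{\mathbf x\in\mathcal X}\xrightarrow{\mathcal D}\big(\lambda_1\mu_m(\mathbf x)Y_m^*+\lambda_2\sigma(\mathbf x)N_{\mathbf x}\big)_{\mathbf x\in\mathcal X},\tag{3.1}$$

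*where the $N_{\mathbf x}$ are standard normal, independent of each other and of $Y_m^*$. The first term is absent if $\lambda_1=0$.*

This covers the large, small and borderline bandwidths of Theorems 1–3 of Csörgő and Mielniczuk (2000), and the case $m\alpha\ge1$ of their Theorem 2\*. Unlike those theorems, it requires $G$ to be bounded near the points of $\mathcal X$.

Both $a_j=j^{-\beta}$ and the coefficients of fractionally integrated noise satisfy $\mathbb A(1/2)$, so for them only moments are required of the innovations. For arbitrary coefficients it suffices that $1-|\varphi(t)|\ge c/\log t$ for large $t$. This is much weaker than decay of $\varphi$.

The second theorem shows that neither the exponent $2\rho/(1-2\rho)$ nor the logarithm can be improved. Let $P_g^n$ be the law of the sample of size $n$ when the regression function is $g$, with the rest of the model fixed.

**Theorem 2.** *Suppose that $\mathbb B^*(\rho)$ holds, and let the coefficients be given by* (2.3) *with $e\in\mathcal E^*$. For every $m\in\mathbb N$ and every positive sequence $\omega_n\to0$, there exist a bounded continuous function $G(z,\mathbf x)=G(z)$, with $E(G(Z))=0$ and power rank $m$, and numbers $\delta_n\to0$, with $\delta_n\ge\omega_n$ for large $n$, such that for every $g$ and $f$,*

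$$d_{\mathrm{TV}}(P_g^n,P_{g+\delta_n}^n)\to0.\tag{3.2}$$

*Consequently, all estimators $T_n$ satisfy*

$$\liminf_{n\to\infty}\ \max_{\tilde g\in\{g,\,g+\delta_n\}}P_{\tilde g}^n\big\{|T_n-\tilde g(\mathbf x)|\ge\delta_n/2\big\}\ge\tfrac12 .\tag{3.3}$$

*If $f$ is continuous and positive at $\mathbf x$, then also*

$$P_g^n\big\{|\widehat g_n(\mathbf x)-g(\mathbf x)|\le\delta_n\big\}\to0.\tag{3.4}$$

The coefficients and $G$ do not vary with $n$, and the estimators may use them. Of the assumptions that Csörgő and Mielniczuk (2000) place on $G$, only $\mathbb C_0$ and $\mathbb C_0^*$ are given up. With $\omega_n=A_n^{-1/2}$, the left side of (3.1) diverges in probability along the whole sequence. Thus both halves of the dichotomy fail, and by (3.3) no other estimator restores the rate locally uniformly.

We now evaluate the conditions for some discrete laws, always understood to be standardized. Let $\|\cdot\|$ denote the distance to the integer lattice in the maximum norm. For a law with exactly $k\ge3$ atoms $s_1,\dots,s_k$, put

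$$\theta=\Big(\frac{s_3-s_1}{s_2-s_1},\dots,\frac{s_k-s_1}{s_2-s_1}\Big)\in\mathbb R^{k-2},$$

and consider the property

$$\inf_{q\in\mathbb N}q^{1/(k-2)+\delta}\|q\theta\|>0 .\tag{3.5}$$

By the Borel–Cantelli lemma, almost every $\theta$ satisfies (3.5) for all $\delta>0$. The vectors satisfying it with $\delta=0$ are called badly approximable; $\theta=\sqrt2$ is an example for $k=3$ (see Schmidt (1980)).

**Proposition.** (a) *A lattice law, and in particular any two-point law, satisfies $\mathbb B^*(\rho)$ for every $\rho<1/2$.*

(b) *If a law with $k\ge3$ atoms satisfies* (3.5) *for every $\delta>0$, then $\mathbb B^*(\rho)$ holds for $\rho<1/k$ and $\mathbb B(\rho)$ holds for $\rho>1/k$. If $\theta$ is badly approximable, then $\mathbb B(1/k)$ holds as well.*

(c) *Let $R$ be a positive integer-valued variable with $P\{R\ge r\}=r^{-\lambda}$, where $\lambda>0$. Given $R$, let the innovation be uniform on $\{j2^{-R}:0\le j<2^R\}$. Then $\mathbb B(0)$ holds if $\lambda\le1$, and $\mathbb B^*(0)$ holds if $\lambda>1$.*

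By (c), some purely discrete laws admit the dichotomy for all coefficient sequences of the model.

The two theorems leave undecided the case in which $\Lambda_\rho\Psi$ has lower limit zero but does not converge. In particular, we do not settle the endpoint $\rho=1/k$ in (b) when $\theta$ is not badly approximable.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following consequences of regular variation (Bingham, Goldie and Teugels (1987, Section 1.5)): $a_j=j^{-\beta+o(1)}$; $a_{\lfloor\lambda J\rfloor}/a_J\to\lambda^{-\beta}$ uniformly in $\lambda\ge1$; $\sum_{j\ge J}a_j^2\le CJa_J^2$; and

$$\bar r(l):=\sum_j|a_ja_{j+l}|=|l|^{-\alpha+o(1)}.$$

For large $V$, let $J_0(V)$ be the least integer such that $V|a_j|\le t_0/2$ for all $j\ge J_0(V)$. Then $Va_{J_0(V)}\asymp1$ and $J_0(V)=V^{1/\beta+o(1)}$.

**Proof of Lemma 1.** For large $|u|$, the indices between $J_0(|u|)$ and $2J_0(|u|)$ contribute at least $cJ_0(|u|)\ge|u|$ to $Q_0(u,0)$. By subadditivity,

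$$Q_0(v-v',0)\le2Q_l(u,v)+2Q_l(u,v').$$

So $\{v:Q_l(u,v)\le s\}$ has diameter at most $4s+C$, and (a) follows.

For (b), expand $UU'$ in the innovations. Use $|\varphi|\le e^{-\psi/2}$, $\psi\le1$, $|E(\varepsilon^2e^{\mathrm it\varepsilon})|\le1$ and $|E(\varepsilon e^{\mathrm it\varepsilon})|\le\sqrt{\psi(t)}$. The Cauchy–Schwarz inequality then gives the bound $C(1+Q_l)e^{-Q_l/2}$.

By (a) and (b) with $l=0$, the characteristic function of $Z$ and its first two derivatives are $O(e^{-|u|/3})$. Fourier inversion gives (c). Integrability follows because $(1+\mathrm iz)f_Z^{(r)}(z)$ is square integrable. ∎

**Proof of Lemma 2.** For $l\ge1$ write $\xi_j=ua_j+va_{j+l}$ and $V=\max(|u|,|v|)$.

*Step 1: a power is not a geometric progression.* We claim that there is an integer $C_1$ such that, for $J\ge C_1l$ and every residue class $\mathcal R$ modulo $l$,

$$\Sigma:=\sum_{j\in\mathcal R\cap[J,4J]}|\xi_j|\ge cVa_J.\tag{4.1}$$

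Take $j_0\in\mathcal R\cap[J,J+l)$, $q=\lfloor J/l\rfloor$, and $B_i=a_{j_0+iql}$ for $i=0,1,2$. If $C_1$ is large, then $B_i/a_J$ is close to $(1+i)^{-\beta}$, so $B_0B_2-B_1^2\ge ca_J^2$.

Suppose that $V=|v|>0$, and put $\lambda=-u/v$. Since $|\lambda|\le1$, iterating $a_{j+l}=\lambda a_j+\xi_j/v$ gives $|B_{i+1}-\lambda^qB_i|\le\Sigma/V$ for $i=0,1$. Hence

$$B_0B_2-B_1^2=B_0(B_2-\lambda^qB_1)-B_1(B_1-\lambda^qB_0)\le Ca_J\Sigma/V .$$

If $V=|u|$, run the recursion backward. This proves (4.1).

Call $(l,u,v)$ *resonant* if $l\ge1$, $Q_l(u,v)\le M$ and $V\ge M^{D_0}$. The constant $D_0$ is taken large enough that each fixed power of $M$ below is negligible against the positive power of $V$ with which it is compared. Also $M$ is large. In Steps 2–5 we consider one resonant triple.

*Step 2: $l\le V$.* Let $J_0=J_0(V)$, so that $|\xi_j|\le t_0$ for $j\ge J_0$. Choose an integer $C_2\ge2$ such that $a_{j+l}\le a_j/2$ whenever $J_0\le j\le2J_0$ and $l\ge C_2J_0$.

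Suppose that $l\ge C_2J_0$. For $J_0\le j\le2J_0$ we have $|\xi_j|\ge Va_j/2$ if $V=|u|$, and $|\xi_{j-l}|=Va_j$ if $V=|v|$. In both cases $M\ge cJ_0$, which is impossible.

Thus (4.1) applies with $J=C_1C_2J_0$. Summing over the residue classes and using Cauchy–Schwarz, we get $l\le C\sqrt{MJ_0}$. This is at most $V$ because $\beta>1/2$.

*Step 3: the case $\rho=0$.* If $\mathbb B(\rho)$ holds with $\rho<1/2$, then $\psi$ vanishes only at the origin, since multiples of a zero are zeros. Therefore

$$\psi(t)\ge c/\Lambda_\rho(2+|t|),\qquad |t|\ge t_0.\tag{4.2}$$

For $\rho=0$, every $j$ with $|\xi_j|\ge t_0$ thus contributes at least $c/\log V$ to $Q_l$.

If $l>V^{1/4}$, then for $1\le j\le V^{1/8}$ we have $|\xi_j|\ge V|a_j|/2\ge t_0$ when $V=|u|$, and $|\xi_{j-l}|=V|a_j|\ge t_0$ when $V=|v|$. This gives $M\ge cV^{1/8}/\log V$, which is impossible.

So $l\le V^{1/4}$, and $[C_1l,\sqrt V]$ contains at least $c\log V$ disjoint intervals $[J,4J]$. By (4.1), each residue class in each interval contains an index with $|\xi_j|\ge cVa_J/J\ge t_0$. Hence $M\ge cl$. Negative lags are handled by symmetry, and the lemma follows for $\rho=0$.

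*Step 4: the critical scale, and the case $\rho=1/2$.* Let $\rho>0$, and put $\tau=1/2-\rho$ and $w=|u+v|$. By $\mathbb A(\rho)$, for large $J$,

$$|a_{j+h}-a_j|\le Cha_JJ^{-\rho},\qquad j\ge J,\ h\ge0.\tag{4.3}$$

Summing $\xi_j=(u+v)a_j+v(a_{j+l}-a_j)$ over $[J,4J]$ and telescoping gives $|\sum\xi_j|\ge cwJa_J-ClVa_J$. Together with (4.1), this yields

$$\sum_{J\le j\le4J}|\xi_j|\ge cS(J),\qquad S(J):=(wJ+lV)a_J,\qquad J\ge C_1l .$$

From now on let $J$ be the largest integer with $S(J)\ge M\sqrt J$. Only finitely many integers satisfy this inequality, because $\beta>1/2$. The integer $J_1=\lceil\max(C_1l,\sqrt V)\rceil$ satisfies it, since by Step 2

$$S(J_1)/\sqrt{J_1}\ge lVJ_1^{-3/2}\ge cV^{1/4}.$$

By maximality,

$$J\ge\sqrt V,\qquad S(J)\le2M\sqrt J,\qquad \sum_{J\le j\le4J}|\xi_j|\ge cM\sqrt J.\tag{4.4}$$

The terms with $|\xi_j|\le t_0$ contribute at most $C\sqrt{MJ}$ to the last sum. So $|\xi_j|>t_0$ for some $j\ge J$. On the other hand $\xi_j\to0$, and by (4.3) and (4.4),

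$$|\xi_{j+1}-\xi_j|\le CMJ^\tau/l,\qquad j\ge J.$$

At least $cl/(MJ^\tau)-1$ of the numbers $|\xi_j|$ therefore lie in $[t_0/2,t_0]$. Each contributes at least $t_0^2/8$ to $Q_l$, so

$$l\le CM^2J^\tau.\tag{4.5}$$

For $\rho=1/2$ we have $\tau=0$, and the lemma follows.

*Step 5: the structure of a resonant triple for $0<\rho<1/2$.* Put $\gamma=2\rho/(1-2\rho)$, so that $(1+\gamma)\tau=1/2$. By (4.2), every real sequence $\{y_j\}$ satisfies

$$\sum_j|y_j|\,I\{t_0<|y_j|\le X\}\le CX^{1+\gamma}\sum_j\psi(y_j),\qquad X>0.\tag{4.6}$$

Apply this to $\{\xi_j\}$ with $X=c_0J^\tau$, where $c_0$ is a small constant. By (4.4), the set $\mathcal B=\{j\in[J,4J]:|\xi_j|>c_0J^\tau\}$ satisfies

$$\sum_{j\in\mathcal B}|\xi_j|\ge cM\sqrt J.\tag{4.7}$$

For $j\ge J$ we have $wa_j\le CM/\sqrt J\le1$. As $\mathcal B$ is nonempty, (4.3) gives $c_0J^\tau\le1+ClVa_JJ^{-\rho}$. Thus

$$c\sqrt J\le lVa_J\le2M\sqrt J.\tag{4.8}$$

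From (4.4), (4.5) and (4.8) we get $w\le CMlV/J\le V/2$, so

$$V/2\le|u|,|v|\le V.\tag{4.9}$$

Finally, $w^2\sum_{j\ge J}a_j^2\le CM^2$ by (4.4), and subadditivity gives

$$\sum_{j\ge J}\psi\big(v(a_{j+l}-a_j)\big)\le CM^2.\tag{4.10}$$

*Step 6: comparison of two lags.* Let $(l',u',v')$ be a second resonant triple, with associated quantities $V'$ and $J'$. Suppose that $l'\le l$ and $1/4\le V'/V\le4$. We claim that

$$q:=\lfloor l/l'\rfloor\le\max\big(M^2,CM^{1+2/\gamma}\big).\tag{4.11}$$

Assume that $q\ge M^2$. By (4.8) for both triples, $\sqrt{J'}/a_{J'}\le(C/M)\sqrt J/a_J$, which forces $J'\le J$. Put $y_j=v'(a_{j+l'}-a_j)$. By (4.10) for the second triple, (4.3) and (4.8),

$$\sum_{j\ge J}\psi(y_j)\le CM^2,\qquad \sup_{j\ge J}|y_j|\le CMJ^\tau/q .$$

Split the lag $l$ into $q$ lags of length $l'$ and a remainder shorter than $l'$. For $j\ge J$ this gives

$$|\xi_j|\le1+CMJ^\tau/q+C\sum_{i=0}^{q-1}|y_{j+il'}| .$$

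By Cauchy–Schwarz and (4.5), the terms of the last sum that do not exceed $t_0$ total at most $CM\sqrt q\le CM^2J^{\tau/2}$. Their contribution plus $1+CMJ^\tau/q$ is less than $c_0J^\tau/2$. Hence

$$|\xi_j|\le C\sum_{i=0}^{q-1}|y_{j+il'}|\,I\{|y_{j+il'}|>t_0\},\qquad j\in\mathcal B .$$

Summing over $\mathcal B$ and using (4.6) and (4.7), we obtain

$$cM\sqrt J\le Cq\,(MJ^\tau/q)^{1+\gamma}M^2=CM^{3+\gamma}q^{-\gamma}\sqrt J .$$

This proves (4.11).

*Step 7: counting.* Fix $u$ with $|u|\ge2(4M)^{D_0}$, and let $\mathcal L$ be the set of lags in the lemma. For $l\in\mathcal L$ choose $v_l$ with $Q_l(u,v_l)\le M$, taking $v_0=-u$. By (4.9) and symmetry, $|u|/2\le|v_l|\le2|u|$. For $l_1<l_2$ in $\mathcal L$, subadditivity gives

$$Q_{l_2-l_1}(-v_{l_1},v_{l_2})\le4M.$$

By (4.11), with $4M$ in place of $M$, the ratio of any two positive differences of elements of $\mathcal L$ is bounded by a fixed power of $M$. Hence so is $\#\mathcal L$. ∎

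**Proof of Lemma 3.** We first prove (2.2) for smooth $h$, with $\|h\|_*=\max_{r\le p+1}\|h^{(r)}\|_\infty$ in place of $\|h\|_\infty$. This is a variant of Ho and Hsing's (1997) theorem. To make the dependence on $h$ explicit, we derive it from the Hoeffding decomposition (Efron and Stein (1981)).

Let $D_s$ be the identity minus integration over $\varepsilon_s$, and let $D_S=\prod_{s\in S}D_s$ for finite $S\subset\mathbb Z$. Put $h_{i,S}=E(D_Sh(Z_i)\mid\varepsilon_s,\,s\in S)$. Then $h(Z_i)=\sum_Sh_{i,S}$, components belonging to different sets are orthogonal, and $\|D_Th(Z_i)\|_2^2=\sum_{S\supset T}\|h_{i,S}\|_2^2$.

Let $E'$ denote integration over independent copies $\varepsilon_s'$, and put $\Delta_s=a_{i-s}(\varepsilon_s-\varepsilon_s')$. Then

$$D_Sh(Z_i)=E'\Big[\prod_{s\in S}\Delta_s\int_{[0,1]^S}h^{(|S|)}\Big(Z_i-\sum_{s\in S}\theta_s\Delta_s\Big)d\theta\Big].$$

For $|T|=p+1$ this gives $\|D_Th(Z_i)\|_2\le C\|h\|_*\prod_{s\in T}|a_{i-s}|$. Therefore

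$$\sum_{|S|>p}\|h_{0,S}\|_2\|h_{l,S}\|_2\le\sum_{|T|=p+1}\|D_Th(Z_0)\|_2\|D_Th(Z_l)\|_2\le C\|h\|_*^2\,\bar r(l)^{p+1}.$$

For $1\le|S|=r\le p$, integrate out the innovations outside $S$. The integral over $\theta$ then differs from $\mu_r(h)=E(h^{(r)}(Z))$ by at most $\|h\|_*\sum_{s\in S}|a_{i-s}|(1+|\varepsilon_s|+|\varepsilon_s'|)$. As $E(\varepsilon^4)<\infty$,

$$\Big\|h_{i,S}-\mu_r(h)\prod_{s\in S}a_{i-s}\varepsilon_s\Big\|_2\le C\|h\|_*\prod_{s\in S}|a_{i-s}|\sum_{s\in S}|a_{i-s}| .$$

These differences contribute to the covariance at lag $l\ge0$ at most

$$C\|h\|_*^2\Big[\sum_ja_j^2a_{j+l}^2+\Big(\sum_ja_j^2|a_{j+l}|\Big)\Big(\sum_j|a_j|a_{j+l}^2\Big)\Big]\le C\|h\|_*^2\sup_{j>l}a_j^2,$$

which is summable in $l$. Adding up the covariances proves the smooth case.

Now let $\|h\|_\infty\le1$. We may assume that $n$ is large. Put $M=6\log n$, $V=M^D$ and $F(z)=h(z)/(1+\mathrm iz)$. Take a Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]$, and set

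$$F_1=F*\big(V\chi(V\,\cdot)\big),\qquad F_2=F-F_1,\qquad h_j(z)=(1+\mathrm iz)F_j(z).$$

Since $|F_1^{(r)}(z)|\le CV^r/(1+|z|)$, we have $\|h_1\|_*\le CV^{p+1}$. This is a power of $\log n$, so the smooth case gives the required bound for $h_1$.

The transform $\widehat F_2$ vanishes on $[-V,V]$, and $\|\widehat F_2\|_{L^2}\le C$. By Lemma 1(c) and Parseval's identity, $|\mu_r(h_2)|\le Ce^{-V/4}\le C/n$. As $E(Y_{n,r}^2)\le Cn^2$, the terms $\mu_r(h_2)Y_{n,r}$ have bounded second moments.

By Fourier inversion and Lemma 1(b),

$$\big|E\big(h_2(Z_0)\overline{h_2(Z_l)}\big)\big|\le C\iint|\widehat F_2(u)||\widehat F_2(v)|e^{-Q_l(u,-v)/3}du\,dv .$$

This is immediate if $\widehat F_2$ is integrable. It extends to our case by truncating $\widehat F_2$, because $(1+z^2)f_Z(z)$ is bounded. Using $2|ab|\le|a|^2+|b|^2$ and the symmetry of $Q$, and then Lemmas 1(a) and 2, we get

$$E\Big|\sum_{i=1}^nh_2(Z_i)\Big|^2\le Cn\sup_{|u|\ge V}\sum_{|l|<n}\int e^{-Q_l(u,v)/3}dv\le Cn\big(M^D+ne^{-M/6}\big)\le Cn(\log n)^D.$$

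This completes the proof. ∎

**Proof of Theorem 1.** As in Csörgő and Mielniczuk (2000), put $G_n(z,\mathbf x)=E(G(z,\mathbf X_1)K_n(\mathbf x-\mathbf X_1))$. With $\zeta_i(\mathbf x)=G(Z_i,\mathbf X_i)K_n(\mathbf x-\mathbf X_i)-G_n(Z_i,\mathbf x)$, the product $\widehat f_n(\mathbf x)[\widehat g_n(\mathbf x)-g(\mathbf x)]$ equals

$$\frac1n\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i)[g(\mathbf X_i)-g(\mathbf x)]+\frac1n\sum_{i=1}^nG_n(Z_i,\mathbf x)+\frac1n\sum_{i=1}^n\zeta_i(\mathbf x).$$

Here $\widehat f_n(\mathbf x)\to f(\mathbf x)$ in probability. The first term has mean $O(b_n^2)$ and variance $O(b_n^2/(nb_n^d))$, so it is $o_P(1/A_n)$.

The functions $G_n(\cdot,\mathbf x)$ are uniformly bounded for large $n$, and

$$\mu_r(G_n(\cdot,\mathbf x))=\int\mu_r(\mathbf y)K_n(\mathbf x-\mathbf y)f(\mathbf y)\,d\mathbf y .$$

This vanishes for $r=0$. It is $O(b_n^2)$ for $1\le r<m$, since $\mu_r(\mathbf x)=0$. For $r=m$ it tends to $\mu_m(\mathbf x)f(\mathbf x)$ by dominated convergence. If $m\alpha<1$, Lemma 3 with $p=m$ and small $\delta$ therefore gives

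$$\frac{A_n}n\sum_{i=1}^nG_n(Z_i,\mathbf x)=\lambda_1\mu_m(\mathbf x)f(\mathbf x)\frac{a_{n,m}}nY_{n,m}+o_P(1).$$

If $m\alpha\ge1$, then $A_n=o(n^{2/5})$, while both $E(Y_{n,m}^2)$ and the bound in (2.2) are $O(n^{1+\delta})$. In that case the left side is $o_P(1)$.

Given the innovations, the vectors $(b_n^d/n)^{1/2}(\zeta_i(\mathbf x))_{\mathbf x\in\mathcal X}$ are independent, centered and bounded by $C(nb_n^d)^{-1/2}$. The conditional covariance matrix of their sum has off-diagonal entries $O(b_n^d)$. Its diagonal entries differ by $o(1)$ in mean from

$$f(\mathbf x)\int K^2\cdot\frac1n\sum_{i=1}^nG^2(Z_i,\mathbf x),$$

which tends to $f^2(\mathbf x)\sigma^2(\mathbf x)$ by the ergodic theorem. By Lindeberg's theorem, the conditional characteristic function of the sum converges in probability to that of $(f(\mathbf x)\sigma(\mathbf x)N_{\mathbf x})_{\mathbf x\in\mathcal X}$. Since $Y_{n,m}$ depends only on the innovations, (2.1) gives joint convergence with independent limits. ∎

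**Proof of Lemma 4.** For fixed $v$, the quantity $Q_1(v,-v)^{1/2}$ is a Lipschitz function of $e$, by subadditivity and $\psi(t)\le t^2$. Hence the sets

$$\mathcal O_n=\{e\in\mathcal E:\ Q_1(v,-v)<1/n\text{ for some }v\ge n\}$$

are open. By Baire's theorem it suffices to show that each is dense.

Fix a finitely supported $e\in\mathcal E$, with coefficients $a_j$. Fix also a small $\eta\in(0,1)$ and a large $B$. For large $v$ put

$$J=\lceil Bv^{2/(2\beta+1)}\rceil,\qquad T_j=\eta vj^{-\beta-\rho},$$

and for $j\ge1$ choose $t_j\in[T_j/2,T_j]$ with $\psi(t_j)=\Psi(T_j)$.

We replace the first $J$ coefficients by a staircase whose steps, multiplied by $v$, are near-periods of $\psi$. Starting from $a_0'=0$, define

$$va_j'=va_{j-1}'-q_jt_j,\qquad 1\le j\le J,$$

where the integer $q_j$ is chosen so that $\Delta_j:=v(a_j'-a_j)\in[0,t_j)$. For $j>J$, define $a_j'$ by letting $\Delta_j$ decrease linearly to zero at $j=2J$ and vanish afterward. Then $0\le\Delta_j\le4T_j$ for all $j\ge1$, so $\{a_j'\}$ corresponds to a sequence $e'$ within $4\eta$ of $e$.

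For $j\le J$ we have

$$q_jt_j=v(a_{j-1}-a_j)+\Delta_{j-1}-\Delta_j .\tag{4.12}$$

Thus $|q_j|\le C$, with $C$ independent of $v$. Beyond a fixed index, $a_{j-1}>a_j$, and then $q_jt_j>-t_j$, that is, $q_j\ge0$. Summing (4.12) over a block $N\le j<2N$, $j\le J$, beyond that index gives $\sum q_jt_j\le CvN^{-\beta}$. The block therefore contains at most $CN^\rho$ nonzero $q_j$.

In all, the number of nonzero $q_j$ is $O(J^\rho)$ if $\rho>0$, and $O(\log J)$ if $\rho=0$. Since $T_J\asymp J^{1/2-\rho}$, it is $O(\Lambda_\rho(T_J))$ in both cases. By $\psi(q_jt_j)\le q_j^2\psi(t_j)$ and $\mathbb B^*(\rho)$,

$$\sum_{j=1}^J\psi\big(v(a_{j-1}'-a_j')\big)\le C\Lambda_\rho(T_J)\sup_{T\ge T_J}\Psi(T)\to0\qquad\text{as }v\to\infty .$$

For the remaining terms, $\psi(t)\le t^2$ gives

$$\sum_{j>J}\psi\big(v(a_{j-1}'-a_j')\big)\le C'v^2J^{-2\beta-1}+2T_J^2/J\le C''B^{-2\beta-1},$$

where $C'$ and $C''$ depend only on $\beta$. Taking first $B$ and then $v$ large, we get $e'\in\mathcal O_n$. ∎

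**Proof of Theorem 2.** *Step 1: almost invariant phases.* Choose $v_\nu\to\infty$ with $Q_1(v_\nu,-v_\nu)\to0$. Then

$$\big|E\big(e^{\mathrm iv_\nu(Z_1-Z_0)}\big)\big|^2\ge1-Q_1(v_\nu,-v_\nu)\to1.$$

Along a subsequence with $v_{\nu+1}-v_\nu\to\infty$, the variable $e^{\mathrm iv_\nu(Z_1-Z_0)}$ therefore converges in probability to a constant. Replace $v_\nu$ by $v_{\nu+1}-v_\nu$. The constant becomes 1, and still $Q_1(v_\nu,-v_\nu)\to0$. By stationarity, for every $i$,

$$v_\nu(Z_i-Z_0)\to0\pmod{2\pi}\quad\text{in probability.}\tag{4.13}$$

Since $a_0=0$, subadditivity also gives $\psi(v_\nu a_j)\to0$ for every $j$. For $I\subset\mathbb N$, let $Z_i^I$ be obtained from $Z_i$ by replacing $\varepsilon_{-j}$, $j\in I$, with independent copies $\varepsilon_{-j}'$. For finite $I$ it follows that

$$v_\nu(Z_i^I-Z_i)\to0\pmod{2\pi}\quad\text{in probability.}\tag{4.14}$$

By Lemma 1(a), each tail $\sum_{j>N}a_j\varepsilon_{-j}$, $N\ge0$, has an integrable characteristic function. It therefore has a density, and its product with $v_\nu$ is asymptotically uniform modulo $2\pi$.

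*Step 2: building blocks.* Call a continuous function on the line or the circle *flat* if it is locally constant outside a closed Lebesgue-null set $F$. For such a function $h$, any random variables $U,U'$ and any $\eta>0$,

$$P\{h(U)\ne h(U')\}\le P\{\operatorname{dist}(U,F)\le\eta\}+P\{\operatorname{dist}(U,U')>\eta\}.\tag{4.15}$$

For $s\ge2$, let $h_s$ be a $2\pi$-periodic function equal to $1,\dots,s$ on $s$ disjoint closed arcs, each a fraction $1/s-1/s^2$ of the circle. Join these pieces by affine copies of the Cantor function. Then $h_s$ is flat and $1\le h_s\le s$.

The compactly supported flat functions form a vector space, and they approximate indicators of bounded intervals boundedly almost everywhere. The functions $f_Z,\dots,f_Z^{(m)}$ are linearly independent, as their Fourier transforms show. Hence there are bounded flat functions $\phi_0,\dots,\phi_m$ with $\mu_r(\phi_{r'})=I\{r=r'\}$ for $0\le r,r'\le m$.

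*Step 3: the construction.* Choose $n_1<n_2<\cdots$ such that $\omega_n\le2^{-s}$ for $n>n_{s-1}$. Put $\delta_n=2^{-s}$ for $n_{s-1}<n\le n_s$.

We select frequencies $u_s$ and finite sets $I_s$, $s\ge2$, recursively. Each of the following three events is to have probability at least $1-2^{-s}$.

(i) For every $1\le i\le n_s$, each of the functions $\phi_0,\dots,\phi_m$ and $h_{s'}(u_{s'}\,\cdot)$, $s'<s$, takes the same value at $Z_i$ and $Z_i^{I_s}$.

(ii) $h_s(u_sZ_i)=h_s(u_sZ_0)$ for every $1\le i\le n_s$.

(iii) $h_s(u_sZ_i)=h_s(u_sZ_i^{I_{s'}})$ for every $s'<s$ and $1\le i\le n_{s'}$.

We also impose one condition on distributions.

(iv) The law of $u_s\sum_{j\in I_s}a_j\varepsilon_{-j}'$ modulo $2\pi$ gives every arc a probability within $1/s^2$ of its normalized length.

By (4.15), there is an $N$ for which the bound for (i) holds whenever $I_s\subset(N,\infty)$. Next take $u_s=v_\nu$ with $\nu$ large. The bounds for (ii) and (iii) then follow from (4.13)–(4.15) and the asymptotic uniformity of $v_\nu Z$. We can also ensure (iv), with half the tolerance, for the infinite set $(N,\infty)$. Finally take $I_s=(N,N']$ with $N'$ large. Then (iv) holds, because weak convergence to a continuous law is uniform over arcs.

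Define

$$H(z)=\sum_{s\ge2}2^{-s}h_s(u_sz),\qquad G=H-\sum_{r=0}^m\mu_r(H)\phi_r+\phi_m .$$

The series converges uniformly, so $G$ is bounded and continuous. Moreover $\mu_0(G)=\dots=\mu_{m-1}(G)=0$ and $\mu_m(G)=1$.

*Step 4: the lower bound.* Fix $s$ and put $W_i=G(Z_i)-2^{-s}h_s(u_sZ_i)$. Apply (i) at stage $s$, apply (ii) to the identically distributed process $\{Z_i^{I_s}\}$, and apply (iii) at all later stages. Outside an event of probability at most $3\cdot2^{-s}$,

$$G(Z_i^{I_s})=W_i+2^{-s}h_s(u_sZ_0^{I_s}),\qquad 1\le i\le n_s .$$

Given the original innovations, the $W_i$ are fixed. By (iv), $h_s(u_sZ_0^{I_s})$ takes each value $1,\dots,s$ with conditional probability at least $1/s-2/s^2$.

The law of $(G(Z_i))_{i\le n_s}$ is therefore within $3\cdot2^{-s}+2/s$ in total variation of the law of $(W_i+2^{-s}U)_{i\le n_s}$, where $U$ is uniform on $\{1,\dots,s\}$ and independent of the $W_i$. Adding $2^{-s}$ to every coordinate changes the latter law by at most $1/s$. Since the design is independent of the errors,

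$$d_{\mathrm{TV}}(P_g^n,P_{g+\delta_n}^n)\le6\cdot2^{-s}+5/s,\qquad n_{s-1}<n\le n_s .$$

This proves (3.2). The two probabilities in (3.3) add up to at least one minus this distance, which gives (3.3).

Finally, $\widehat f_n(\mathbf x)\ne0$ with probability tending to one, and on that event adding $\delta_n$ to the responses adds $\delta_n$ to $\widehat g_n(\mathbf x)$. By (3.2), for each fixed $N$, the error $\widehat g_n(\mathbf x)-g(\mathbf x)$ falls into the $N$ disjoint intervals $[-\delta_n,\delta_n]+3j\delta_n$, $0\le j<N$, with probabilities that differ by $o(1)$. The upper limit in (3.4) is thus at most $1/N$ for every $N$. ∎

**Proof of the Proposition.** (a) The zeros of $\psi$ contain an infinite arithmetic progression, so $\Psi(T)=0$ for large $T$.

(b) Since $\psi(t)=E(1-\cos t(\varepsilon-\varepsilon'))$,

$$\psi\big(2\pi y/(s_2-s_1)\big)\asymp\|y\|^2+\|y\theta\|^2,\qquad y\in\mathbb R .$$

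The right side is at least $c\|q\theta\|^2$, where $q$ is the integer nearest to $y$. So (3.5) gives $\Psi(T)\ge cT^{-2/(k-2)-2\delta}$ for large $T$. In the badly approximable case this holds with $\delta=0$.

Conversely, Dirichlet's theorem provides for each large $N$ a positive integer $q\le N$ with $\|q\theta\|\le CN^{-1/(k-2)}$. By (3.5), $q\ge N^{1-o(1)}$. The multiple $q'=q\lfloor N/q\rfloor$ lies in $[N/2,N]$ and satisfies $\|q'\theta\|\le N^{-1/(k-2)+o(1)}$. Hence

$$\Psi(T)=T^{-2/(k-2)+o(1)} .$$

It remains to note that $2\rho/(1-2\rho)$ is increasing and equals $2/(k-2)$ at $\rho=1/k$.

(c) Standardization only rescales $t$, so we work with the original law. If $2\pi\le t\le2^r$, the conditional characteristic function given $R=r$ has modulus

$$\frac{|\sin(t/2)|}{2^r\sin(t/2^{r+1})}\le\frac\pi t\le\frac12 .$$

Thus $\psi(t)\ge P\{2^R\ge t\}/2$ for $t\ge2\pi$. At $t=2\pi2^r$ we have $e^{\mathrm it\varepsilon}=1$ on $\{R\le r\}$, so $\psi(t)\le4P\{R>r\}$. Therefore $\Psi(T)\asymp(\log T)^{-\lambda}$, which gives both assertions. ∎
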